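# MINIMAX CLASSIFICATION RATES UNDER OBLIQUE SMOOTHNESS, ATTAINED BY FORESTS WITH LEARNED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Class probabilities may be rough in some directions and smooth in others, and these directions need not be coordinate axes. We study multiclass classification on $[0,1]^d$ with Hölder orders $s_1\le\dots\le s_d$ along an unknown basis and margin exponent $\gamma$. We bound the minimax excess risk by a constant times $n^{-(1+\gamma)/(2+\rho)}$, where

$$\rho=\max_{0\le m\le d-1}\Big\{\sum_{j=1}^{d-m}\frac1{s_j}+m\min\Big(\frac1{s_1},\frac{\gamma}{m+1}\Big)\Big\}.$$

We prove matching lower bounds, in particular for all $\gamma\le\min(1,d/s_1)$ and for $\gamma=1$. Whenever $s_1\gamma<d$, a cyclic oblique forest with learned directions attains the upper bound with no logarithmic factor. It needs no knowledge of the basis, the smoothness, the margin or the design density, and its constant does not depend on the number of classes. The index $\rho$ can exceed the classical anisotropic index $\sum_j1/s_j$. The excess is caused by the edges and corners of the cube, and it remains when the design is uniform and the basis is known.

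## 1 INTRODUCTION

The main reason to let a random forest (Breiman, 2001) split obliquely is that its leaves can then extend along directions in which the target changes little. Isotropic smoothness classes have no such directions, so rates over these classes do not measure this benefit. Measuring it for classification reveals an effect of the domain.

As an informal example, let $\mathbf X$ be uniform on $[0,1]^2$, and let the probability of class 1 be a Lipschitz function of $x_1+x_2$. Suppose that it is within $t$ of $1/2$ on an area $\mathcal O(t)$. To resolve it to accuracy $\varepsilon$, one averages over diagonal strips of width $\varepsilon$. A typical strip has area of order $\varepsilon$, which suggests the one-dimensional excess risk $n^{-2/3}$. However, the margin condition allows the whole corner $\{x_1+x_2\le\sqrt\varepsilon\}$ to be difficult, and strips in that corner have area at most $\varepsilon^{3/2}$. The balance becomes $n\varepsilon^{2+3/2}\asymp1$, with excess risk $\varepsilon^2=n^{-4/7}$. We prove that $n^{-4/7}$ is the minimax rate, and we extend the calculation to every dimension and every smoothness profile.

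We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)\in Q\times\{1,\dots,\tau\}$, where $Q=[0,1]^d$ and $\tau\ge2$. Put $\eta_c(\mathbf x)=\mathbb P(Y=c\mid\mathbf X=\mathbf x)$, and fix a Bayes classifier $g^*$. The excess risk of a classifier $g$ is

$$\mathcal E(g)=\mathbb P(g(\mathbf X)\ne Y)-\mathbb P(g^*(\mathbf X)\ne Y)=\int\ell_g\,dP_{\mathbf X},\qquad \ell_g(\mathbf x)=\max_c\eta_c(\mathbf x)-\eta_{g(\mathbf x)}(\mathbf x).$$

Our starting point is the cyclic oblique forest of Anonymous (2026), cited below as COF. It builds on minimax results for Mondrian and random tessellation forests (Mourtada et al., 2020; O'Reilly & Tran, 2024). Its main result, COF Theorem 3.7, gives the rate $n^{-s/(2s+d)}$ for known isotropic smoothness $s$, uniform design and fixed splitting directions. COF Theorem 3.11 adds a margin condition but does not reach the optimal rate. COF closes with two questions: minimax optimality under joint smoothness and margin conditions, and minimax guarantees for directions learned from data.

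Outside the forest literature, Audibert & Tsybakov (2007) obtain the isotropic rate $n^{-s(1+\gamma)/(2s+d)}$ under a strong density assumption, with a matching lower bound for $s\gamma\le d$. Dinh et al. (2015) treat multiclass plug-in rules. Margin conditions have been combined with anisotropy along the *coordinate axes* by Xu et al. (2026), for empirical risk minimizing trees and orders at most one, and by Zhang et al. (2026), for adversarial classification. Gadat et al. (2016) and Zhao & Lai (2021) show that regions of low design density slow classification under a margin condition. Their trade-off is the closest precedent for the calculation above. In our setting the density is bounded below, and the sparse regions arise when the cube cuts off elongated neighborhoods. Effects of domain geometry on pointwise density estimation are studied by Bertin & Klutchnikoff (2026).

Unknown directions have mostly been studied for function estimation. Gaïffas & Lecué (2007) and Baraud & Birgé (2014) adapt to them in $L_2$ by discretizing the directions. O'Reilly (2024) analyzes oblique Mondrian forests that are given approximately correct directions. Heo & Jeong (2026) prove posterior contraction for regression trees with learned rotations. An $L_2$ bound alone does not give sharp rates under a margin condition, and we know of no earlier result that identifies the exponent $\rho$. Table 1 summarizes the comparison.

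Table 1: **Rates with and without directional structure.** Here $\rho_0=\sum_j1/s_j$. Our index satisfies $\rho_0\le\rho\le d/s_1$.

| Reference | Directions | Risk | Smoothness | Rate |
|---|---|---|---|---|
| COF Theorem 3.7 | Fixed | Multiclass | Isotropic | $n^{-1/(2+d/s)}$ |
| COF Theorem 3.11 | Fixed | Multiclass, margin | Isotropic | $n^{-\frac{2}{2+\gamma}\cdot\frac{1+\gamma}{2+d/s}}$ |
| Audibert & Tsybakov (2007) | None | Binary, margin | Isotropic | $n^{-(1+\gamma)/(2+d/s)}$ |
| Baraud & Birgé (2014) | Learned | $L_2$ error | Anisotropic | $n^{-1/(2+\rho_0)}$ |
| **This work** | **Learned** | **Multiclass, margin** | **Anisotropic** | $n^{-(1+\gamma)/(2+\rho)}$ |

We answer both questions of COF with a modified forest. The paper makes three contributions.

- **Leaf volumes near the boundary.** We bound the volume of elongated oblique leaves from below, uniformly over their orientation.
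- **Adaptive upper bound.** For $s_1\gamma<d$, one procedure with no tuning parameters attains $n^{-(1+\gamma)/(2+\rho)}$. The rate of COF Theorem 3.7 is the isotropic case with $\gamma=0$. Our bound is polynomially smaller than those of COF whenever $\gamma>0$ or the orders $s_j$ are not all equal.
- **A new minimax exponent.** Matching lower bounds show that $\rho$ cannot be replaced by $\rho_0$. In particular, the minimax classification rate for multi-index models on the cube depends on the ambient dimension.

### 1.1 Notation

We write $\operatorname{vol}$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $\mathbf e_i$ for the standard basis vectors. The gap between the two largest class probabilities at $\mathbf x$ is $\Delta(\mathbf x)$. Thus $g(\mathbf x)\ne g^*(\mathbf x)$ implies $\ell_g(\mathbf x)\ge\Delta(\mathbf x)$. Constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, never depend on $n$ or $\tau$.

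Fix $\gamma\ge0$ and $0<s_1\le\dots\le s_d\le\infty$ with $s_1<\infty$. Put $a_j=1/s_j$. For $0\le m\le d-1$, define

$$\Sigma_m=\sum_{j=1}^{d-m}a_j,\qquad\rho_m=\Sigma_m+m\min\Big(a_1,\frac\gamma{m+1}\Big),\qquad\rho=\max_m\rho_m.\tag{1}$$

Clearly $a_1\le\rho\le da_1$. Evaluating $\rho_{d-1}$ gives

$$s_1\gamma<d\ \Longrightarrow\ \rho>\gamma,\qquad\qquad s_1\gamma\ge d\ \Longrightarrow\ \rho=d/s_1.\tag{2}$$

## 2 SHIFTED CYCLIC OBLIQUE FOREST

A forest is specified by an orthonormal basis $B=(\mathbf b_1,\dots,\mathbf b_d)$, widths $h_j=2^{-p_j}$ with $p_j\in\mathbb N_0$, and a degree $\kappa\in\mathbb N_0$. It has $M=2d+1$ trees, indexed by $l=0,\dots,M-1$.

Tree $l$ starts from the box $\{\mathbf x:-R\le\mathbf b_j^\top\mathbf x-lh_j/M<R\text{ for all }j\}$, where $R>\sqrt d+1$ is a power of two. It cycles through the directions and bisects every box, skipping direction $j$ once the width in that direction is $h_j$. The leaves are the final boxes intersected with $Q$. The leaf containing $\mathbf x$ is therefore

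$$A_l(\mathbf x)=\Big\{\mathbf y\in Q:\ \Big\lfloor\frac{\mathbf b_j^\top\mathbf y}{h_j}-\frac lM\Big\rfloor=\Big\lfloor\frac{\mathbf b_j^\top\mathbf x}{h_j}-\frac lM\Big\rfloor\text{ for all }j\Big\}.$$

The trees are fitted on the first $N=\lceil n/2\rceil$ observations. In each leaf and for each class $c$, we fit $\mathbf 1\{Y_i=c\}$ by least squares over polynomials of total degree at most $\kappa$. If the solution is not unique, we take the one whose monomial coefficients have the smallest norm. Denote the resulting score by $\widehat\eta_{l,c}$. The forest predicts

$$\widehat g_{B,\mathbf p,\kappa}(\mathbf x)\in\arg\max_c\ \operatorname*{median}_{0\le l<M}\ \widehat\eta_{l,c}(\mathbf x).\tag{3}$$

The remaining observations select the forest. Let $\mathcal B_n$ be a $1/n$-net of the orthogonal group in Frobenius norm, with at most $(C_dn)^{d^2}$ elements. The *learned forest* $\widehat g$ minimizes the number of validation errors over

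$$B\in\mathcal B_n,\qquad p_1,\dots,p_d,\kappa\in\{0,\dots,\lfloor\log_2n\rfloor\}.\tag{4}$$

All ties are broken in a fixed order. For fixed $d$, the number of candidates is polynomial in $n$. COF selects directions by validation in its experiments, without an accompanying guarantee.

## 3 THEORETICAL ANALYSIS

We first control leaf volumes. We then state the upper and lower bounds and specialize them to multi-index models. All proofs are in the appendix.

### 3.1 Bounds on Leaf Volumes

Let $\delta_1(\mathbf x)\le\dots\le\delta_d(\mathbf x)$ be the ordered values of $\min(x_i,1-x_i)$. For widths $h_1\le\dots\le h_d$, define

$$\pi_m(\mathbf x)=\prod_{i=2}^{m+1}\delta_i(\mathbf x),\qquad\mu(\mathbf x)=\min_{0\le m\le d-1}\ h_1\cdots h_{d-m}\,\max\{h_1^m,\pi_m(\mathbf x)\},\tag{5}$$

with $\pi_0=1$.

**Lemma 3.1.** *Suppose that $h_1\le\dots\le h_d\le1$. For every orthonormal basis $B$ and every $\mathbf x\in Q$, at least $d+1$ of the $2d+1$ trees satisfy $\operatorname{vol}(A_l(\mathbf x))\ge\mu(\mathbf x)/C_d$.*

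The smallest distance $\delta_1$ is absent from (5), because one facet removes at most half of a symmetric neighborhood. To shorten a leaf in $m$ directions, the point must be close to $m+1$ facets. The next lemma quantifies how rarely this happens, and it is the source of the ratio $m/(m+1)$ in (1).

**Lemma 3.2.** *For $1\le m\le d-1$ and $u>0$,*

$$\int_{\{\mathbf x\in Q:\ \pi_m(\mathbf x)\le u^m\}}\Big(\frac{u^m}{\pi_m(\mathbf x)}\Big)^{1/2}d\mathbf x\le C_d\,u^{m+1}.$$

### 3.2 Minimax Rates under Directional Smoothness and a Margin Condition

**Assumption 3.3.** *The law $P_{\mathbf X}$ has a density on $Q$ with values in $[\underline f,\overline f]$, where $0<\underline f\le1\le\overline f<\infty$.*

The median lets a majority of large leaves determine the accuracy of the forest.

**Lemma 3.4.** *Let Assumption 3.3 hold, and let $\ell$ be the pointwise excess loss of the forest (3). Suppose that, on each leaf, every $\eta_c$ is uniformly within $\omega$ of a polynomial of degree at most $\kappa$. If at least $d+1$ of the leaves $A_l(\mathbf x)$ have volume at least $v>0$, then for every $q\ge1$,*

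$$\big(\mathbb E\,\ell(\mathbf x)^q\big)^{1/q}\le C\big(\omega+(nv)^{-1/2}\big),$$

*where $C$ depends only on $(d,\kappa,q,\underline f,\overline f)$.*

**Definition 3.5.** Let $V=(\mathbf v_1,\dots,\mathbf v_d)$ be a basis of unit vectors, and let $L>0$. For finite $s_j$, write $s_j=\kappa_j+\beta_j$ with $\kappa_j\in\mathbb N_0$ and $\beta_j\in(0,1]$. For $s_j=\infty$, put $\kappa_j=0$. A function $f:\mathbb R^d\to\mathbb R$ belongs to $\mathcal H(\mathbf s,L,V)$ if, for every $\mathbf x$ and $j$, the map $t\mapsto f(\mathbf x+t\mathbf v_j)$

- has a $\kappa_j$-th derivative that is $\beta_j$-Hölder with constant $L$, when $s_j<\infty$;
- is constant, when $s_j=\infty$.

We use the same margin condition as COF.

**Assumption 3.6.** *For all $t>0$, $P_{\mathbf X}(\Delta\le t)\le C_{\rm margin}t^\gamma$.*

Fix $\Lambda\ge1$. Let $\mathcal P$ consist of the laws that satisfy Assumptions 3.3 and 3.6 and for which there is a basis $V$, with $\|V^{-1}\|_{\rm op}^2\le\Lambda$, such that every $\eta_c$ extends to a member of $\mathcal H(\mathbf s,L,V)$. Put

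$$R_n^*=\inf_{\widetilde g_n}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widetilde g_n),$$

where the infimum includes randomized classifiers.

**Theorem 3.7.** *For every $\gamma\ge0$ and $n\ge2$, the learned forest satisfies*

$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\widehat g)\le C\,n^{-\frac{1+\gamma}{2+\rho}}+C\Big(\frac{\log n}n\Big)^{\frac{1+\gamma}{2+\gamma}},\tag{6}$$

*where $C$ depends only on $(d,\mathbf s,L,\Lambda,\gamma,C_{\rm margin},\underline f,\overline f)$.*

*(a) If $s_1\gamma<d$, the second term can be omitted.*

*(b) If $s_1\gamma\ge d$, the first term alone bounds the risk of a single forest (3) whose parameters depend only on $(n,\mathbf s)$.*

*Consequently $R_n^*\lesssim n^{-(1+\gamma)/(2+\rho)}$ for every $\gamma\ge0$.*

By Whitney's extension theorem (Stein, 1970, Chapter VI), the Hölder class of COF is covered by taking $s_1=\dots=s_d=s$ and enlarging $L$ by a constant factor. Then $\rho=d/s$. For $\gamma=0$, we recover the rate of COF Theorem 3.7, now with unknown smoothness, unknown design and no dependence on $\tau$. For $\gamma>0$, both terms in (6) are polynomially smaller than the bound of COF Theorem 3.11. The isotropic exponent itself is due to Audibert & Tsybakov (2007). The new exponents arise for unequal orders.

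*Remark* 3.8. If the $\mathbf v_j$ are coordinate vectors, a forest (3) attains $n^{-(1+\gamma)/(2+\rho_0)}$. Moreover,

$$\rho>\rho_0\quad\Longleftrightarrow\quad a_d<\min(a_1,\gamma/2).$$

The next theorem shows that no classifier can avoid this gap between aligned and oblique bases.

**Theorem 3.9.** *Suppose that one of the following holds:*

*(i) $\gamma\le1$ and $s_1\gamma\le d$;*

*(ii) $0<\gamma\le1$ and $d/\gamma$ is an integer;*

*(iii) $\gamma>1$ and $s_j\gamma\le1$ for every finite $s_j$.*

*There is a constant $C_0=C_0(d,\mathbf s,\gamma,L)$ such that, if $C_{\rm margin}\ge C_0$, then*

$$R_n^*\gtrsim n^{-(1+\gamma)/(2+\rho)}\qquad\text{for all }n\ge1.$$

*The bound already holds for the uniform design and one fixed orthonormal basis $V$.*

In these cases, $R_n^*\asymp n^{-(1+\gamma)/(2+\rho)}$. Case (ii) includes $\gamma=1$ for every smoothness profile. The restriction $\gamma\le1$ is natural when $s_1\ge1$: for two classes, a larger exponent prevents $\eta_1$ from crossing $1/2$ inside the cube (Audibert & Tsybakov, 2007, Proposition 3.4).

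### 3.3 Multi-Index Models

Let $s_1=\dots=s_r=s$ and $s_j=\infty$ for $j>r$. The class probabilities then depend on $\mathbf x$ only through its projection on the $r$-dimensional index space $U=\operatorname{span}(\mathbf v_{r+1},\dots,\mathbf v_d)^\perp$.

**Corollary 3.10.** *Suppose that $s\gamma\le d$, $\gamma\le\max(1,1/s)$ and $C_{\rm margin}\ge C_0$. Then $R_n^*\asymp n^{-(1+\gamma)/(2+\rho)}$ with*

$$\rho=\min\Big\{\frac ds,\ \frac rs+\gamma\,\frac{d-r}{d-r+1}\Big\}.$$

For a Lipschitz single-index model with $\gamma=1$ and $d\ge2$, the minimax rate is $n^{-2d/(4d-1)}$, and the learned forest attains it. The COF bound for this model is $n^{-4/(3d+6)}$, and the optimal isotropic rate is $n^{-2/(d+2)}$. At the other extreme, when $s\gamma\ge d-r+1$ in the corollary, the index structure does not improve on the isotropic rate at all.

*Remark* 3.11. The lower bound in Corollary 3.10 is typical of index spaces. For almost every $U$, it holds for a fixed basis with index space $U$, with constants that depend on $U$.

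## 4 DISCUSSION

In the ranges where our bounds match, revealing the basis does not improve the worst-case rate, while its position relative to the faces of the cube can change the exponent. Three questions remain. First, we do not claim that $\rho$ is sharp outside the three cases of Theorem 3.9. Second, for $s_1\gamma\ge d$ we reach the first term of (6) only when the smoothness is known. Third, the search over directions is polynomial for fixed $d$ but impractical when $d$ is large. We report no experiments, and an efficient direction search with the same guarantee would be useful.

# A APPENDIX

## A.1 Auxiliary Lemmas

The first three lemmas use established methods. The leverage bound behind Lemma A.1 is that of COF Lemma A.2. Lemma A.2 is tensor-product interpolation. Lemma A.3 is the margin-adaptive hold-out bound (see Massart, 2007, and Lecué, 2007, for aggregation). Lemma A.4 constructs the hard instances.

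**Lemma A.1.** *Let Assumption 3.3 hold. Let $A$ be a leaf of tree $l$ with positive volume, on which every $\eta_c$ is uniformly within $\omega$ of a polynomial of degree at most $\kappa$. For $\mathbf x\in A$ and $0<t\le1$,*

$$\mathbb P\Big(\max_c|\widehat\eta_{l,c}(\mathbf x)-\eta_c(\mathbf x)|>C\omega+t\Big)\le C\exp\big(-n\operatorname{vol}(A)\,t^2/C\big),$$

*where $C$ depends only on $(d,\kappa,\underline f,\overline f)$.*

**Lemma A.2.** *Let $f\in\mathcal H(\mathbf s,L,V)$ and $0<\varepsilon\le1$. Suppose that a set $A$ satisfies $|(V^{-1}(\mathbf y-\mathbf x))_i|\le K\varepsilon^{a_i}$ for all $\mathbf x,\mathbf y\in A$ and all $i$. Then $f$ is within $C(d,\mathbf s,K)L\varepsilon$ of a polynomial of degree at most $\sum_j\kappa_j$, uniformly on $A$.*

**Lemma A.3.** *Let Assumption 3.6 hold. Let $\widetilde g$ minimize the number of errors on $n'$ independent observations over a fixed finite set $\mathcal F$ of classifiers. For $0<t\le1$,*

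$$\mathbb E\,\mathcal E(\widetilde g)\le3\min_{g\in\mathcal F}\mathcal E(g)+2C_{\rm margin}t^{1+\gamma}+\frac{8(\log|\mathcal F|+2)}{n't}.$$

**Lemma A.4.** *In each case of Theorem 3.9, there are an orthonormal basis $V$ and a constant $K\ge1$, depending only on $(d,\mathbf s,\gamma)$, with the following property. For each $0<\varepsilon\le1$, there are disjoint sets $S_1,\dots,S_J\subset Q$ and functions $F_{\boldsymbol\sigma}\in\mathcal H(\mathbf s,K,V)$, $\boldsymbol\sigma\in\{-1,1\}^J$, bounded by $K$ in absolute value, such that:*

*(a) $\sigma_iF_{\boldsymbol\sigma}\ge3\varepsilon/4$ on $S_i$, and $\sum_i\operatorname{vol}(S_i)\ge\varepsilon^\gamma/K$;*

*(b) flipping one sign changes $F_{\boldsymbol\sigma}|_Q$ by at most $K\varepsilon$, and only on a set of volume at most $K\varepsilon^\rho$;*

*(c) $\operatorname{vol}\{\mathbf x\in Q:|F_{\boldsymbol\sigma}(\mathbf x)|\le t\}\le Kt^\gamma$ for all $t>0$.*

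## A.2 Proofs of the Main Results

*Proof of Lemma 3.1.* Put $E=\{\mathbf u:|\mathbf b_j^\top\mathbf u|\le h_j/(4M)\text{ for all }j\}$.

We begin with the shifted-grid argument known from Kolmogorov's superposition theorem and from Chan (1998). For fixed $j$, the $M$ numbers $\mathbf b_j^\top\mathbf x/h_j-l/M$ are spaced $1/M$ apart modulo one. At most one of them is within $1/(4M)$ of an integer. Discarding at most one tree for each $j$ leaves at least $d+1$ trees with

$$A_l(\mathbf x)\supset Q\cap(\mathbf x+E).\tag{7}$$

It remains to bound the volume of the right side. Applying a symmetry of the cube to both $\mathbf x$ and $B$, we may assume $0\le x_1\le\dots\le x_d\le1/2$, so that $\delta_i=x_i$. Define

$$y_i=x_i+\frac{h_1}{8M\sqrt d},\qquad S=\{\mathbf u\in E/2:\ |u_i|\le y_i\text{ for }2\le i\le d\}.$$

Since $\|\mathbf y-\mathbf x\|=h_1/(8M)$, we have $\mathbf y-\mathbf x\in E/2$. Let $\mathbf u\in S$ with $u_1\ge0$. Then $\mathbf y+\mathbf u\in\mathbf x+E$, and its coordinates are nonnegative. They are also at most one, because vectors in $E$ have norm at most $\sqrt d/(4M)\le1/2$. As $S=-S$, it follows that

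$$\operatorname{vol}(Q\cap(\mathbf x+E))\ge\tfrac12\operatorname{vol}(S).$$

The set $S$ is an intersection of $2d-1$ slabs $\{|\mathbf n_k^\top\mathbf u|\le w_k\}$ with unit normals. Their half-widths are $h_1/(8M),\dots,h_d/(8M)$ and $y_2,\dots,y_d$. Hence $S$ contains the ellipsoid $\{\mathbf u^\top H\mathbf u\le1\}$, where $H=\sum_k\mathbf n_k\mathbf n_k^\top/w_k^2$.

Let $W$ be the smallest product of $d$ of the half-widths. The Cauchy–Binet formula and Hadamard's inequality give $\det H\le\binom{2d-1}dW^{-2}$, so $\operatorname{vol}(S)\gtrsim W$. A product that uses exactly $m\le d-1$ of the $y_i$ is at least $(8M)^{-d}h_1\cdots h_{d-m}\,y_2\cdots y_{m+1}$. Since $y_i\gtrsim\max(\delta_i,h_1)$, we obtain $W\gtrsim\mu(\mathbf x)$. All constants depend only on $d$. □

*Proof of Lemma 3.2.* There are at most $(2d)^{m+1}$ choices of facets that realize $\delta_1,\dots,\delta_{m+1}$. By scaling,

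$$\operatorname{vol}\{\pi_m\le u^m\}\le(2d)^{m+1}u^{m+1}\operatorname{vol}(T),\qquad T=\{0<y_1\le\dots\le y_{m+1}:\ y_2\cdots y_{m+1}\le1\}.$$

On $T$ we have $y_1\le1$, $y_i\in[y_1,y_1^{1-m}]$ for $2\le i\le m$, and $y_{m+1}\le1/(y_2\cdots y_m)$. Therefore

$$\operatorname{vol}(T)\le\int_0^1\big(m\log(1/y_1)\big)^{m-1}dy_1<\infty.$$

Up to a null set, the domain of integration is the union over $i\ge0$ of the shells $\{(2^{-i-1}u)^m<\pi_m\le(2^{-i}u)^m\}$. Shell $i$ contributes at most $C_d2^{(i+1)m/2}(2^{-i}u)^{m+1}$. Summing over $i$ proves the claim. □

*Proof of Lemma 3.4.* Let $\mathcal L$ index $d+1$ trees whose leaves at $\mathbf x$ have volume at least $v$. Put $Z_l=\max_c|\widehat\eta_{l,c}(\mathbf x)-\eta_c(\mathbf x)|$.

The median of $2d+1$ numbers lies between the minimum and the maximum of any $d+1$ of them. Every median score in (3) therefore has error at most $\max_{l\in\mathcal L}Z_l$. The excess loss of an argmax rule is at most twice its largest score error, and it is also at most one. With $C$ as in Lemma A.1,

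$$\ell(\mathbf x)\le2C\omega+2\sum_{l\in\mathcal L}\min\{1,(Z_l-C\omega)_+\}.$$

Each summand exceeds $t$ with probability at most $C\exp(-nvt^2/C)$, for every $t>0$. Its $L_q$ norm is thus $\lesssim(nv)^{-1/2}$. □

*Proof of Theorem 3.7.* Fix $P\in\mathcal P$ with basis $V$. Put $\varepsilon=n^{-1/(2+\rho)}$ and $\kappa=\sum_j\kappa_j$. Since excess risks are at most one, we may assume $\kappa\le\log_2n$. Let $h_j$ be the integer power of two in $[\varepsilon^{a_j},2\varepsilon^{a_j})$. As $a_1\le\rho$, we have $1/n\le h_1\le\dots\le h_d\le1$, so these widths occur in (4).

*Step 1: a candidate with small bias.* Gram–Schmidt orthogonalization of $\mathbf v_d,\dots,\mathbf v_1$, in that order, gives an orthonormal basis with $\mathbf b_j^\circ\in\operatorname{span}(\mathbf v_j,\dots,\mathbf v_d)$. Choose $B\in\mathcal B_n$ with $\|\mathbf b_j-\mathbf b_j^\circ\|\le1/n$ for all $j$.

If $\mathbf x$ and $\mathbf y$ share a leaf, then $\mathbf y-\mathbf x=\sum_ju_j\mathbf b_j$ with $|u_j|\le h_j\le1$. Since $(V^{-1}\mathbf b_j^\circ)_i=0$ for $j>i$,

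$$|(V^{-1}(\mathbf y-\mathbf x))_i|\le\sqrt\Lambda\Big(\sum_{j\le i}h_j+\frac dn\Big)\le4d\sqrt\Lambda\,\varepsilon^{a_i}.$$

Lemmas A.2, 3.1 and 3.4 now show that the excess loss $\ell$ of this candidate satisfies, for each fixed $q\ge1$,

$$\big(\mathbb E\,\ell(\mathbf x)^q\big)^{1/q}\lesssim\varepsilon+(n\mu(\mathbf x))^{-1/2}.\tag{8}$$

*Step 2: points with $\mu(\mathbf x)\ge\varepsilon^\rho$.* Here the right side of (8) is at most $2\varepsilon$. Since $\ell=0$ or $\ell\ge\Delta$, we have $\ell\le\ell^{2+\gamma}/\Delta^{1+\gamma}$ wherever $\Delta>0$. Using $q=1$ and $q=2+\gamma$ gives

$$\mathbb E\,\ell(\mathbf x)\lesssim\varepsilon\min\{1,(\varepsilon/\Delta(\mathbf x))^{1+\gamma}\}.$$

We split into dyadic ranges of $\Delta$, as in Audibert & Tsybakov (2007). Assumption 3.6 yields

$$\int_{\{\mu\ge\varepsilon^\rho\}}\mathbb E\,\ell\,dP_{\mathbf X}\lesssim\varepsilon\Big(\varepsilon^\gamma+\sum_{i\ge0}2^{-i(1+\gamma)}(2^{i+1}\varepsilon)^\gamma\Big)\lesssim\varepsilon^{1+\gamma}.\tag{9}$$

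*Step 3: points with $\mu(\mathbf x)<\varepsilon^\rho$.* Let $m$ attain the minimum in (5) at $\mathbf x$. Then

$$\varepsilon^\rho>\mu(\mathbf x)\ge\varepsilon^{\Sigma_m}\max\{\varepsilon^{ma_1},\pi_m(\mathbf x)\}.\tag{10}$$

If $m=0$ or $a_1\le\gamma/(m+1)$, the right side is at least $\varepsilon^{\rho_m}\ge\varepsilon^\rho$, a contradiction. Hence $m\ge1$ and $\rho_m=\Sigma_m+m\gamma/(m+1)$.

For each such $m$, define $u_m$ by $u_m^m=\varepsilon^{\rho-\Sigma_m}$. Since $\rho\ge\rho_m$, we have $u_m^{m+1}\le\varepsilon^\gamma$. By (10) and $n=\varepsilon^{-2-\rho}$,

$$\pi_m(\mathbf x)<u_m^m,\qquad\varepsilon\le(n\mu(\mathbf x))^{-1/2}\le\varepsilon\Big(\frac{u_m^m}{\pi_m(\mathbf x)}\Big)^{1/2}.$$

Apply (8) with $q=1$ and then Lemma 3.2, summing over these values of $m$. This gives

$$\int_{\{\mu<\varepsilon^\rho\}}\mathbb E\,\ell\,dP_{\mathbf X}\lesssim\overline f\,\varepsilon\sum_mu_m^{m+1}\lesssim\varepsilon^{1+\gamma}.\tag{11}$$

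*Step 4: selection.* By (9) and (11), one deterministic choice in (4) has expected excess risk $\lesssim\varepsilon^{1+\gamma}$. The logarithm of the number of candidates is at most $C_d\log n$. Apply Lemma A.3 conditionally on the fitting sample, with $n'=\lfloor n/2\rfloor$ and $t=(\log n/n)^{1/(2+\gamma)}$, and take expectations. This proves (6). Part (a) follows because $\rho>\gamma$ by (2).

For part (b), $\rho=da_1$. Take the coordinate basis, the same degree $\kappa$, and all widths equal to $h_1$. Every leaf has diameter at most $2\sqrt d\,\varepsilon^{a_1}$, and $\varepsilon^{a_1}\le\varepsilon^{a_i}$ for all $i$. Lemma A.2 therefore applies for every admissible $V$, and (8) holds. Moreover $\mu\ge h_1^d\ge\varepsilon^\rho$ everywhere, so (9) bounds the entire risk. □

*Proof of Remark 3.8.* Take $B=V$ and $\varepsilon=n^{-1/(2+\rho_0)}$, and define the widths as above. The box $E$ is now aligned with the cube, so the right side of (7) has volume at least $\prod_jh_j/(4M)\gtrsim\varepsilon^{\rho_0}$ for every $\mathbf x$. Lemmas A.2 and 3.4 give $(\mathbb E\,\ell^q)^{1/q}\lesssim\varepsilon$ on all of $Q$, and the argument of Step 2 gives the rate.

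For the equivalence, note that

$$\rho_m-\rho_0=\sum_{j>d-m}\Big[\min\Big(a_1,\frac\gamma{m+1}\Big)-a_j\Big].$$

If this is positive for some $m\ge1$, then $a_d<\min(a_1,\gamma/2)$. Conversely, that inequality makes it positive for $m=1$. □

*Proof of Theorem 3.9.* We use Assouad's method. Apply Lemma A.4 with $\varepsilon=n^{-1/(2+\rho)}$, and put $\lambda=\min\{L/K,1/(4K^2)\}$. Let $P_{\boldsymbol\sigma}$ have uniform design and

$$\eta_1=\tfrac12+\lambda F_{\boldsymbol\sigma},\qquad\eta_2=\tfrac12-\lambda F_{\boldsymbol\sigma},\qquad\eta_c=0\quad(c\ge3).$$

Then $\eta_1,\eta_2\in[1/4,3/4]$ and $\Delta=2\lambda|F_{\boldsymbol\sigma}|$. By property (c), $P_{\boldsymbol\sigma}\in\mathcal P$ whenever $C_{\rm margin}\ge C_0:=K(2\lambda)^{-\gamma}$.

The Kullback–Leibler divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$. If $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ only in position $i$, property (b) gives

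$$\mathrm{KL}\big(P_{\boldsymbol\sigma}^{\otimes n}\,\|\,P_{\boldsymbol\sigma'}^{\otimes n}\big)\le\tfrac{16}3\lambda^2K^3n\varepsilon^{2+\rho}\le\tfrac13.$$

By Pinsker's inequality, the total variation distance between these sample laws is at most $1/2$.

At each $\mathbf x\in S_i$, the two laws have different unique Bayes labels. For any classifier, its two probabilities of missing the Bayes label at $\mathbf x$ therefore sum to at least $1/2$. By property (a), a miss costs at least $3\lambda\varepsilon/2$. Averaging over $\boldsymbol\sigma$ and integrating over $\bigcup_iS_i$ gives

$$R_n^*\ge\frac14\cdot\frac{3\lambda\varepsilon}2\cdot\frac{\varepsilon^\gamma}K.\qquad\square$$

*Proof of Corollary 3.10.* The hypotheses imply case (i) or (iii) of Theorem 3.9, so it suffices to compute $\rho$. Put $\xi_m=\min(1/s,\gamma/(m+1))$.

For $m\le d-r$, the quantity $\rho_m=r/s+m\xi_m$ is nondecreasing in $m$. For $m>d-r$, we have $m\xi_m\le(m-d+r)/s+(d-r)\xi_{d-r}$, so $\rho_m\le\rho_{d-r}$. Thus $\rho=r/s+(d-r)\xi_{d-r}$, which is the stated value. □

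## A.3 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.1.* Put $p=P_{\mathbf X}(A)\ge\underline f\operatorname{vol}(A)$. Let $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^\top$ be a basis of the polynomials of degree at most $\kappa$ that is orthonormal under $P_{\mathbf X}(\cdot\mid A)$. This basis is used only in the analysis.

By John's theorem, an affine image of the convex body $\overline A$ lies between concentric balls of radii $1$ and $d$. By equivalence of norms on polynomials, every polynomial $T$ of degree at most $\kappa$ satisfies

$$\sup_AT^2\le\frac{C_{d,\kappa}}{\operatorname{vol}(A)}\int_AT^2\le\Gamma\,\mathbb E[T(\mathbf X)^2\mid\mathbf X\in A],\qquad\Gamma=C_{d,\kappa}\,\overline f/\underline f.$$

Hence $\|\boldsymbol\phi\|^2\le\Gamma$ on $A$.

Let $I=\{i\le N:\mathbf X_i\in A\}$ and $\widehat H=(Np)^{-1}\sum_{i\in I}\boldsymbol\phi(\mathbf X_i)\boldsymbol\phi(\mathbf X_i)^\top$. We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $D\times D$ matrices have norms at most $\Gamma$, and their sum has mean $b$ times the identity, then the least eigenvalue of the sum is below $b/2$ with probability at most $De^{-b/(8\Gamma)}$. Together with the scalar Chernoff bound, it shows that the event

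$$\Omega=\{\lambda_{\min}(\widehat H)\ge1/2,\ |I|\le2Np\}$$

fails with probability at most $De^{-Np/(8\Gamma)}+e^{-Np/3}$.

On $\Omega$, we have $\widehat\eta_{l,c}(\mathbf x)=\sum_{i\in I}W_i\mathbf 1\{Y_i=c\}$ with $W_i=(Np)^{-1}\boldsymbol\phi(\mathbf x)^\top\widehat H^{-1}\boldsymbol\phi(\mathbf X_i)$. These weights reproduce polynomials of degree at most $\kappa$ and satisfy

$$\sum_{i\in I}|W_i|\le4\Gamma,\qquad w^2:=\sum_{i\in I}W_i^2=\frac{\boldsymbol\phi(\mathbf x)^\top\widehat H^{-1}\boldsymbol\phi(\mathbf x)}{Np}\le\frac{2\Gamma}{Np}.$$

Writing $\boldsymbol\eta=(\eta_1,\dots,\eta_\tau)^\top$, we obtain

$$\max_c|\widehat\eta_{l,c}(\mathbf x)-\eta_c(\mathbf x)|\le(1+4\Gamma)\omega+Z,\qquad Z=\Big\|\sum_{i\in I}W_i\big(\mathbf e_{Y_i}-\boldsymbol\eta(\mathbf X_i)\big)\Big\|.$$

Condition on the features. The vectors $\mathbf e_{Y_i}-\boldsymbol\eta(\mathbf X_i)$ are independent and centered, with expected squared norm at most one. Hence $\mathbb EZ\le w$. Changing $Y_i$ changes $Z$ by at most $\sqrt2|W_i|$. McDiarmid's inequality gives

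$$\mathbb P(Z>t)\le e^{-(t-w)_+^2/w^2}\le e^{1-t^2/(2w^2)}\le e^{1-Npt^2/(4\Gamma)}.$$

Adding $\mathbb P(\Omega^c)$, and using $t\le1$ and $N\ge n/2$, completes the proof. □

*Proof of Lemma A.2.* Use coordinates in the basis $V$, centered at a point of $A$. Then $A$ lies in the box $\prod_j[-K\varepsilon^{a_j},K\varepsilon^{a_j}]$. All norms below are supremum norms on this box.

Let $I_j$ interpolate in coordinate $j$ at the $\kappa_j+1$ Chebyshev nodes of the $j$-th side. Its operator norm depends only on $\kappa_j$. It reproduces polynomials of degree $\kappa_j$ in that coordinate, so the univariate Taylor formula gives $\|f-I_jf\|\lesssim L(\varepsilon^{a_j})^{s_j}=L\varepsilon$ for finite $s_j$. For $s_j=\infty$, we have $I_jf=f$.

The function $I_1\cdots I_df$ is a polynomial of degree at most $\sum_j\kappa_j$. The claim follows from the identity

$$f-I_1\cdots I_df=\sum_{j=1}^dI_1\cdots I_{j-1}(f-I_jf).\qquad\square$$

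*Proof of Lemma A.3.* Let $Z_g=\mathbf 1\{g(\mathbf X)\ne Y\}-\mathbf 1\{g^*(\mathbf X)\ne Y\}$, and let $\widehat{\mathcal E}(g)$ be its sample mean. Then $\mathbb EZ_g=\mathcal E(g)$ and

$$\mathbb EZ_g^2\le P_{\mathbf X}(g\ne g^*)\le C_{\rm margin}t^\gamma+\mathcal E(g)/t.$$

For $u>0$, put $b=(\log|\mathcal F|+u)/n'$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$, every $g\in\mathcal F$ satisfies

$$|\widehat{\mathcal E}(g)-\mathcal E(g)|\le\sqrt{2b\,\mathbb EZ_g^2}+b\le\frac t2\,\mathbb EZ_g^2+\frac{2b}t\le\frac{\mathcal E(g)}2+\frac{C_{\rm margin}t^{1+\gamma}}2+\frac{2b}t.$$

Since $\widetilde g$ minimizes $\widehat{\mathcal E}$, on this event

$$\mathcal E(\widetilde g)\le3\min_g\mathcal E(g)+2C_{\rm margin}t^{1+\gamma}+8b/t.$$

Integrating the tail bound over $u$ proves the lemma. □

*Proof of Lemma A.4.* **Case (i).**

*Step 1: coordinates at a face.* Choose a maximizer $m$ in (1) with $a_{d-m}>0$. The largest maximizer has this property, because $a_{d-m}=0$ implies $m<d-1$ and $\rho_{m+1}\ge\rho_m$. Put $k=d-m$ and

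$$z_1=x_1+\dots+x_{m+1},\qquad z_j=x_{m+j}\quad(2\le j\le k).$$

Let $\mathbf v_1,\dots,\mathbf v_k$ be the normalized gradients of $z_1,\dots,z_k$, and complete them to an orthonormal basis $V$. Moving along $\mathbf v_j$ changes only $z_j$ if $j\le k$, and it leaves $\mathbf z$ unchanged if $j>k$.

For uniform $\mathbf X$, the vector $\mathbf z(\mathbf X)$ is bounded and has $z_1\ge0$. For some fixed $0<\zeta\le1/(4d)$, its density $\varphi$ satisfies

$$\varphi(\mathbf z)\lesssim z_1^m\ \text{ for }z_1\ge0,\qquad\varphi(\mathbf z)\gtrsim z_1^m\ \text{ on }[0,\zeta]^k.\tag{12}$$

Indeed, the $z_j$ are independent, those with $j\ge2$ are uniform, and the density of $z_1$ is at most $z_1^m/m!$, with equality on $[0,1]$. The remaining steps use only the properties stated in this step.

*Step 2: a region of small margin.* Put $\alpha_1=\min(a_1,\gamma/(m+1))$. Choose $\alpha_j\in[0,a_j]$ for $2\le j\le k$ so that

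$$(m+1)\alpha_1+\alpha_2+\dots+\alpha_k=\gamma.\tag{13}$$

If $\alpha_1=\gamma/(m+1)$, the other $\alpha_j$ are zero. Otherwise $\alpha_1=a_1$, and the choice is possible because $(m+1)a_1+a_2+\dots+a_k=\rho\ge\gamma$ by (2). Every $\alpha_j$ is at most $\gamma\le1$.

Let $\chi$ be smooth and compactly supported, with $\chi=1$ on an interval containing all values of the $z_j$ on $Q$. Define

$$G=\sum_{j:\,\alpha_j>0}\chi(z_j)\,|z_j|^{1/\alpha_j}.$$

Since $1/\alpha_j\ge s_j$, we have $G\in\mathcal H(\mathbf s,C,V)$. On $Q$, the inequality $G\le t$ forces $|z_j|\le t^{\alpha_j}$ whenever $\alpha_j>0$. By (12) and (13),

$$\operatorname{vol}\{\mathbf x\in Q:G\le t\}\lesssim t^\gamma\qquad(t>0).\tag{14}$$

On the box $\mathcal R=\prod_{j\le k}[0,\zeta\varepsilon^{\alpha_j}]$ in $\mathbf z$-space, we have $0\le G\le d\zeta\varepsilon\le\varepsilon/4$.

*Step 3: perturbations.* Divide side $j$ of $\mathcal R$ into $\lceil\varepsilon^{\alpha_j-a_j}\rceil$ equal intervals. Their length $w_j$ lies in $[\zeta\varepsilon^{a_j}/2,\zeta\varepsilon^{a_j}]$. Number the resulting cells $1,\dots,J$.

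Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For cell $i$ with lower corner $\mathbf z^i$, put $\psi_i=\prod_{j\le k}\psi((z_j-z_j^i)/w_j)$. Let $S_i$ be the set of $\mathbf x\in Q$ for which every $z_j$ lies in the middle half of the corresponding side of cell $i$. For an offset $\theta\in[0,\varepsilon/4]$ chosen below, define

$$F_{\boldsymbol\sigma}=G-\theta+\varepsilon\sum_{i=1}^J\sigma_i\psi_i.\tag{15}$$

The derivatives of the last term in $z_j$, of orders $\kappa_j$ and $\kappa_j+1$, are $\lesssim\varepsilon w_j^{-\kappa_j}$ and $\lesssim\varepsilon w_j^{-\kappa_j-1}$, respectively. Its Hölder constant of order $s_j$ is therefore $\lesssim\varepsilon w_j^{-s_j}\lesssim1$. Thus $F_{\boldsymbol\sigma}\in\mathcal H(\mathbf s,C,V)$ and $|F_{\boldsymbol\sigma}|\le C$.

On $S_i$, we have $\psi_i=1$ and $|G-\theta|\le\varepsilon/4$, so $\sigma_iF_{\boldsymbol\sigma}\ge3\varepsilon/4$. On the middle half of each interval in the first coordinate, $z_1$ is at least a quarter of its maximum over that interval. Hence (12) and (13) give

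$$\sum_i\operatorname{vol}(S_i)\gtrsim2^{-k}4^{-m}\int_{\mathcal R}z_1^m\,d\mathbf z\gtrsim\varepsilon^\gamma.$$

This proves (a).

Flipping $\sigma_i$ changes (15) by at most $2\varepsilon$, and only on cell $i$. By (12), the preimage of this cell in $Q$ has volume $\lesssim\varepsilon^{m\alpha_1}w_1\cdots w_k\le\varepsilon^{\rho_m}=\varepsilon^\rho$. This proves (b).

*Step 4: one offset for all signs.* If $|F_{\boldsymbol\sigma}|\le t$, then $G\le t+2\varepsilon$. For $t\ge\varepsilon$, property (c) therefore follows from (14).

For smaller $t$, put $\Psi=\sum_i\psi_i$. Let $\nu$ be the sum of the images of Lebesgue measure on $Q\cap\{G\le3\varepsilon\}$ under the two maps $G+\varepsilon\Psi$ and $G-\varepsilon\Psi$. By (14), $0<\nu(\mathbb R)\lesssim\varepsilon^\gamma$. The $\psi_i$ have disjoint supports, so at each point $F_{\boldsymbol\sigma}+\theta$ equals one of $G\pm\varepsilon\Psi$. For all $\boldsymbol\sigma$ and $t\le\varepsilon$, it follows that

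$$\operatorname{vol}\{\mathbf x\in Q:|F_{\boldsymbol\sigma}|\le t\}\le\nu([\theta-t,\theta+t]).$$

The Hardy–Littlewood maximal inequality states that

$$\operatorname{vol}\Big\{\theta\in\mathbb R:\ \sup_{t>0}\frac{\nu([\theta-t,\theta+t])}{2t}>b\Big\}\le\frac{3\nu(\mathbb R)}b\qquad(b>0).$$

For $b=24\nu(\mathbb R)/\varepsilon$, the right side is $\varepsilon/8$. Choose $\theta\in[0,\varepsilon/4]$ outside this exceptional set. Since $\gamma\le1$, for $t\le\varepsilon$ we obtain

$$\nu([\theta-t,\theta+t])\lesssim t\,\varepsilon^{\gamma-1}\le t^\gamma.$$

This proves (c).

**Case (ii).** By case (i), we may assume $s_1\gamma>d$. Then $\rho=da_1$ and $\varepsilon^{\gamma/d}\le\varepsilon^{a_1}$. Use the coordinates of Step 1 with $m=d-1$, so that $z_1=x_1+\dots+x_d$. In (15), take $J=1$ and

$$G=\chi(z_1)z_1^{d/\gamma},\qquad\psi_1=\psi\big(\tfrac12+z_1\varepsilon^{-a_1}\big),\qquad S_1=\{\mathbf x\in Q:z_1\le\varepsilon^{\gamma/d}/4\}.$$

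The function $G$ is smooth because $d/\gamma$ is an integer, and it satisfies (14). The Hölder bound for $\varepsilon\psi_1$ is as in Step 3.

On $S_1$, we have $\psi_1=1$ and $0\le G\le\varepsilon/4$, and $\operatorname{vol}(S_1)\asymp\varepsilon^\gamma$. This gives (a). The support of $\psi_1$ in $Q$ has volume at most $\varepsilon^{da_1}=\varepsilon^\rho$, which gives (b). Step 4 applies unchanged and gives (c).

**Case (iii).** Apply case (i) with smoothness vector $\gamma\mathbf s$, margin exponent $1$ and accuracy $\varepsilon^\gamma$. By (1), the index of this auxiliary problem is $\rho/\gamma$. Call the resulting functions $\widetilde F_{\boldsymbol\sigma}$, keep the same sets $S_i$, and define

$$F_{\boldsymbol\sigma}=\Phi(\widetilde F_{\boldsymbol\sigma}),\qquad\Phi(y)=\operatorname{sign}(y)|y|^{1/\gamma}.$$

We have $|\Phi(y)-\Phi(y')|\le2|y-y'|^{1/\gamma}$. Since every finite $\gamma s_j$ is at most one, this gives $F_{\boldsymbol\sigma}\in\mathcal H(\mathbf s,C,V)$. It also gives (b), because $(\varepsilon^\gamma)^{\rho/\gamma}=\varepsilon^\rho$. Property (a) follows from $(3/4)^{1/\gamma}\ge3/4$. Property (c) follows from $\{|F_{\boldsymbol\sigma}|\le t\}=\{|\widetilde F_{\boldsymbol\sigma}|\le t^\gamma\}$. □

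*Proof of Remark 3.11.* We replace Step 1 of the preceding proof. Take $m=d-r$ and $k=r$. By the proof of Corollary 3.10, this $m$ is a maximizer with $a_{d-m}>0$.

For almost every $U$, the projection of $U$ on the last $r-1$ coordinates is onto, and its kernel is spanned by a vector whose first $m+1$ entries are all nonzero. After reflecting coordinates of the cube, we may assume that these entries $u_1,\dots,u_{m+1}$ are positive. Then $U$ is spanned by the gradients of functions of the form

$$z_1=\sum_{i\le m+1}u_ix_i,\qquad z_j=x_{m+j}-\tfrac12+\sum_{i\le m+1}u_{ji}x_i\quad(2\le j\le r).$$

Let $V$ consist of the normalized dual basis of these gradients in $U$, followed by an orthonormal basis of $U^\perp$. As before, $\mathbf v_j$ changes only $z_j$ for $j\le r$, and it leaves $\mathbf z$ unchanged for $j>r$.

The density of $z_1$ is at most $z_1^m/(m!\prod_iu_i)$, with equality near zero. Given $x_1,\dots,x_{m+1}$, the vector $(z_2,\dots,z_r)$ is uniform on a unit cube, which contains $[0,1/4]^{r-1}$ when $z_1$ is small. Thus (12) holds with constants depending on $U$. Steps 2–4, case (iii) and the proof of Theorem 3.9 now apply as written. □
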